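\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Dp}{\Delta_{\mathrm{pool}}}
\newcommand{\Df}{\Delta_{\mathrm{free}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ball}{\mathbb{B}}

\title{\bfseries How Many Training Files and Mixture Arms\\ a Weighted KT Coder Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Krichevsky--Trofimov (KT) coder can discount mismatched training data by a weight. Reznik proposed fixing this weight offline from the spread of the training files, or mixing logarithmically many weighted coders, called arms. This paper bounds what any such design can achieve with $R$ files and $k$ arms. The files and the message have length~$n$. Their memoryless sources are drawn independently from an unknown population, on a fixed alphabet of size $d+1$, with probabilities bounded away from zero. The criterion is the worst-case excess redundancy over the best fixed weight for the population. With one arm and $n\ge3R$, the optimal excess is $\frac d2(\ln\frac nR-\ln\ln\frac nR)+O(1)$. For a fixed number of files, no offline weight therefore improves the leading worst-case term of the untrained code. With $k$ weights on the pooled files and fixed $R\ge2$, the optimal excess has order $(\ln n)/k^{R}$, up to an additive constant. With arbitrary initial counts, fixed $k\ge2$ and $R\ge4$, the order is $(\ln n)/R^{k-1}$. For fixed $R\ge4$, bounded excess takes $\Theta((\ln n)^{1/R})$ arms if the files are pooled, and $\Theta(\ln\ln n)$ arms if one arm may discard one file.
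\end{abstract}

\section{Introduction}

A trained coder is designed on a finite collection of files and then applied to a file outside it. Reznik~\cite{Rez} accounts for the resulting mismatch by multiplying the training counts of the KT estimator~\cite{KT} by a weight $\xi\in[0,1]$, an instance of the power prior~\cite{IC}. For $\ell$ training symbols at divergence $D$ from the message source, his analysis gives the \emph{harmonic law}
\begin{equation}\label{eq:law}
\xi^*=\frac{d}{2\ell D+d},\qquad
\frac1{\ell^*_\eff}=\frac1{\xi^*\ell}=\frac1\ell+\frac{2D}d .
\end{equation}
The divergence is unknown, and the cost of not knowing it depends on how much computation the coder can spend.

Two selectors in~\cite{Rez} mark the ends of the range. The \emph{offline} selector estimates $D$ from the differences between $R$ training files and runs one estimator. No guarantee is proved for it, and the companion paper~\cite{Rez2} leaves open the effect of estimating $D$ on the risk. The \emph{mixture} selector, twice universal in the sense of~\cite{Ryabko}, runs about $\log_2\ell$ estimators, or arms. It comes within $\ln\ln\ell+O(1)$ nats of the best weight and ignores the division of the training data into files.

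Related constructions have a longer history. Beirami and Fekri~\cite{BF} obtained a harmonic law for two sources linked by a known stochastic model. Small collections of models fitted to training data appear in weighted universal coding~\cite{CEG}, in Dirichlet mixture priors~\cite{Sjo}, and in prediction portfolios~\cite{Dinitz}. Robust priors for clinical trials add a vague component to one fitted to past studies~\cite{Schmidli}. The minimax tradeoff between the number of files and the number of arms appears not to have been determined.

This paper determines its order when either number is fixed. All files have length~$n$ and come from memoryless sources drawn independently from an arbitrary population. The alphabet is fixed, and symbol probabilities are bounded away from zero. A selector reads $R$ files and outputs a mixture of $k$ arms, which is compared with the best fixed weight for the population. Arms are \emph{pooled} if they scale the total training counts, as in~\cite{Rez}, and \emph{free} if they may add any nonnegative counts to the KT initialization. The optimal worst-case excess is as follows, with subscripts marking the parameter on which the constants also depend.
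\begin{center}
\begin{tabular}{lll}
\toprule
selector & excess redundancy, nats & range\\
\midrule
one arm, pooled or free & $\frac d2\bigl(\ln\frac nR-\ln\ln\frac nR\bigr)+O(1)$ & $n\ge3R$\\[2pt]
$k$ pooled arms & $\Theta_R\bigl(k^{-R}\ln n\bigr)+O_R(1)$ & $R\ge2$\\[2pt]
$k$ free arms & $\Theta_k\bigl(R^{-(k-1)}\ln n\bigr)+O(1)$ & $k\ge2$, $R\ge4$\\
\bottomrule
\end{tabular}
\end{center}
The first row shows that a better estimator of $D$ cannot repair the offline selector. The other two show that, against this benchmark, a few files remove both the $\ln\ln\ell$ premium of the mixture and most of its arms.

The proofs borrow three familiar devices: the rare outlier of Bahadur and Savage~\cite{BS}, the geometric grids of online bidding~\cite{CKNY}, and leave-one-out averaging~\cite{HLW}. Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:analysis} proves the lower bounds, and Section~\ref{sec:impl} gives selectors that match them. Section~\ref{sec:concl} concludes.

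\section{Banks of Weighted KT Codes}\label{sec:setting}

Fix an alphabet size $m\ge2$ and a number $\tau\in(0,1/m)$. Put $d=m-1$, and let $\mathcal P$ be the set of distributions with all probabilities at least~$\tau$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $L=\ln(1+n)$. The letter $C$ denotes positive constants that depend only on $(m,\tau)$ and may change from line to line. The same dependence is allowed in $O(\cdot)$. Constants $C_R$ may also depend on~$R$.

A \emph{population} is a probability measure $\mu$ on~$\mathcal P$. Sources $P_0,\dots,P_R$ are drawn independently from~$\mu$, and the file $u_i$ consists of $n$ independent symbols from~$P_i$. The message is~$u_0$. The other files are the training data, of total length $\ell=Rn$. Write $X_i$ for the type (empirical distribution) of~$u_i$, and $\bar X=\frac1R\sum_{i=1}^RX_i$.

An \emph{arm} $Q_{\beta,c}$ has a strength $\beta\ge0$ and a center~$c$, which is any distribution on the alphabet. After $t$ message symbols, $N_x$ of them equal to~$x$, it assigns to~$x$ the probability
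\[
\frac{\beta c(x)+N_x+\frac12}{\beta+t+\frac m2}.
\]
The pooled arms are the weighted KT codes $Q_\xi=Q_{\xi\ell,\bar X}$, $\xi\in[0,1]$. The arm $Q_0$ is the cold start. A \emph{bank} is a mixture $Q=\sum_jw_jQ_{\beta_j,c_j}$ of at most $k$ arms, viewed as distributions on whole messages. A \emph{selector} is any measurable rule, possibly randomized, that chooses the arms and the prior probabilities $w_j$ from the training files.

Performance is expressed through the regret $\rho(Q)=-\ln Q(u_0)-nH(X_0)$, where $H$ is the entropy. Its mean differs from the average redundancy by $n\,\E D(X_0\|P_0)$, which is the same for all codes. The \emph{excess redundancy} of a selector on~$\mu$ is thus
\[
\E\rho(Q)-B(\mu),\qquad B(\mu)=\inf_{\xi\in[0,1]}\E\rho(Q_\xi).
\]
The benchmark $B(\mu)$ is the performance of the weight that the offline selector tries to estimate. Taking the supremum over populations and then the infimum over selectors defines $\Dp(n,R,k)$ for pooled arms and $\Df(n,R,k)$ for arbitrary arms. Clearly $\Df\le\Dp$.

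Pinsker's inequality and the $\chi^2$ bound are used in the form
\begin{equation}\label{eq:quad}
\|P-P'\|^2\le D(P\|P')\le\|P-P'\|^2/\min_xP'(x).
\end{equation}
Given the sources, $\E\|X_i-P_i\|^2\le1/n$. By the Chernoff bound, $\min_xX_i(x)<\tau/2$ with probability at most $me^{-n\tau/8}$.

\section{Redundancy Analysis}\label{sec:analysis}

The starting point is a pointwise version of the Jensen--Shannon expansion in~\cite{Rez}. Call $a=\ln(1+n/(\beta+1))$ the \emph{level} of an arm. High levels correspond to weak trust.

\begin{lemma}\label{lem:arm}
For every message, $\rho(Q_0)\le\frac d2L+C$, and every arm satisfies
\begin{align}
\rho(Q_{\beta,c})&\ge\tfrac d2a+ne^{-a}\|c-X_0\|^2-C,\label{eq:low}\\
\rho(Q_{\beta,c})&\le\tfrac d2\ln(1+n/\beta)+\beta D(c\|X_0)\qquad(\beta>0).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $g_j(z)=\ln\Gamma(z+j/2)-z\ln z+z$. Writing the product of the conditional probabilities with Gamma functions gives
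\[
\rho=J+g_m(\beta+n)-g_m(\beta)-\sum_x\bigl[g_1(\beta c(x)+nX_0(x))-g_1(\beta c(x))\bigr].
\]
Here $J=\min_P[\beta D(c\|P)+nD(X_0\|P)]$, attained at $P=(\beta c+nX_0)/(\beta+n)$. By Stirling's formula, $g_j(z)=\frac{j-1}2\ln(1+z)+O(1)$ uniformly in $z\ge0$ for $j=1,m$. Hence $\rho=J+\frac d2a+O(1)$, which covers the cold start. By \eqref{eq:quad}, $J\ge\frac{\beta n}{\beta+n}\|c-X_0\|^2$. Since $\frac{\beta n}{\beta+n}\ge ne^{-a}-1$ and $\|c-X_0\|^2\le2$, this proves~\eqref{eq:low}.

The digamma function is concave and satisfies $\psi(z+\frac12)>\ln z$, $\psi(z+1)<\ln z+\frac1{2z}$, and $\psi'(z+1)<\frac1z$. So $g_1$ increases and $g_m'(z)\le d/(2z)$. Together with $J\le\beta D(c\|X_0)$, this proves~\eqref{eq:up}.
\end{proof}

The regret of a bank is at least the smallest regret of its arms, so \eqref{eq:low} applies to banks with a minimum over the arms. For the constructions, write $Q[a,c]$ for the arm with center~$c$ and strength $ne^{-a}$, where $a\ge0$. A bank of such arms satisfies
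\begin{equation}\label{eq:bank}
\E\rho(Q)\le\E\min_j\Bigl[\frac d2a_j+\frac2\tau\,ne^{-a_j}\|c_j-X_0\|^2+\ln\frac1{w_j}\Bigr]+C .
\end{equation}
Indeed, \eqref{eq:quad} and \eqref{eq:up} give this pointwise when $\min_xX_0(x)\ge\tau/2$. The other messages are exponentially rare and cost at most $n\ln(4n+m)$ each. The quantity $ne^{-a_j}\|c_j-X_0\|^2$ will be called the \emph{mismatch term} of arm~$j$.

\begin{lemma}\label{lem:bench}
Let $v=\E\|X_0-\E X_0\|^2$ and $s=\ln(1+nv)$. Then $B(\mu)=\frac d2s+O(1)$. Moreover $v\le1$, and $s\le\ln(2+n\,\E\|P_0-z\|^2)$ for every vector~$z$.
\end{lemma}

\begin{proof}
By independence, $\E\|\bar X-X_0\|^2=(1+1/R)v$. The upper bound on $B(\mu)$ is \eqref{eq:bank} for $Q[s,\bar X]$. By \eqref{eq:low}, a fixed weight of level~$a$ costs at least $\frac d2a+e^{s-a}-C\ge\frac d2s-C$. The remaining claims follow from $\|X_0\|\le1$ and $v\le\E\|P_0-z\|^2+1/n$.
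\end{proof}

By \eqref{eq:quad}, Lemma~\ref{lem:bench} says that $B(\mu)=\frac d2\ln(1+n/\ell^*_\eff)+O(1)$, with $\ell^*_\eff$ given by \eqref{eq:law} at $D=\E D(P_1\|P_0)$. A one-point population has $B(\mu)\le C$, so $\Df\ge-C$ always.

Two of the lower bounds use a population with an outlier of mass $\varepsilon=1/(R+1)$. The message comes from the outlier, while no training file does, with probability
\begin{equation}\label{eq:eps}
\varepsilon(1-\varepsilon)^R\ge\frac1{4R}.
\end{equation}

\begin{theorem}[One arm]\label{thm:one}
Let $n\ge3R$ and $\Lambda=\ln(n/R)$. Then $\Df(n,R,1)\ge\frac d2(\Lambda-\ln\Lambda)-C$.
\end{theorem}

\begin{proof}
Fix distinct $P,P'\in\mathcal P$. Let a selector have worst-case excess~$\Delta$, and let its arm have level~$a$ and center~$c$. Write $\E_P$ for expectation when all training files come from~$P$. The population $\delta_P$ gives $\Delta\ge\frac d2\E_Pa-C$.

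The population $(1-\varepsilon)\delta_P+\varepsilon\delta_{P'}$ has $s\le\Lambda+C$. Consider the two events on which all training sources are~$P$ and the message source is $P$ or~$P'$, respectively. Each has probability at least $1/(4R)$. Apply \eqref{eq:low} on both, and Jensen's inequality in~$X_0$. Since $\|c-P\|^2+\|c-P'\|^2\ge\frac12\|P-P'\|^2$,
\begin{equation}\label{eq:outlier}
\Delta\ge\frac{\|P-P'\|^2}{8R}\,\E_P[ne^{-a}]-\frac d2\Lambda-C .
\end{equation}
If $\Delta>\frac d2\Lambda$, there is nothing to prove. Otherwise $\E_P[ne^{-a}]\le CR\Lambda$, and Jensen's inequality gives $\E_Pa\ge\Lambda-\ln\Lambda-C$.
\end{proof}

\begin{corollary}[The offline selector]
For $2\le R\le n/3$, the offline selector of~\cite{Rez} has worst-case excess at least $n/(CR)-C\ln(n/R)$.
\end{corollary}

\begin{proof}
That selector uses \eqref{eq:law} with an estimate $\hat D\ge0$ that is at most the average divergence between the KT-smoothed types of two training files. Let all training files come from~$P$. Each such divergence is at most $\ln(2n+m)$. Outside an exponentially rare event it is at most $\frac2\tau\|X_i-X_j\|^2$. Thus $\E_P\hat D\le C/n$. With probability at least $\frac12$, therefore, $\beta\ge n/C$ and $a\le C$. Now apply~\eqref{eq:outlier}.
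\end{proof}

Against several pooled arms, the hard populations have many clusters. When all training files happen to fall in one cluster, they say nothing about the distance to the others. In the next two proofs, $P_*$ is the uniform distribution and $\ball(r)$ is the ball of radius~$r$ in the $d$-dimensional space of zero-sum vectors. Put $r_0=(1/m-\tau)/2$, so that $P_*+\ball(2r_0)\subseteq\mathcal P$. Both proofs draw the population at random, which suffices because the worst case is at least the average.

\begin{theorem}[Pooled arms]\label{thm:pool}
For all $n,R,k\ge1$,
\[
\Dp(n,R,k)\ge\frac d4\cdot\frac{\ln n}{(9k)^R}-C_R .
\]
\end{theorem}

\begin{proof}
Put $r_1=r_0/(2d)$ and $L_1=\ln(nr_1^2)$. If $L_1\le0$, the claim follows from $\Dp\ge-C$. Otherwise draw independently and uniformly
\[
t\in[0,L_1],\qquad Z\in P_*+\ball(r_0),\qquad W_1,\dots,W_M\in\ball(1),
\]
with $M\ge2$ to be chosen. Let $r=(e^t/n)^{1/2}\le r_1$, and let $\mu$ be uniform on the $M$ points $Z+rW_j$. Thus $P_i=Z+rW_{I_i}$ for independent uniform labels $I_0,\dots,I_R$. By Lemma~\ref{lem:bench}, $B(\mu)\le\frac d2t+C$.

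\emph{Cost of a bank.} Let $\mathcal A$ be the set of selected levels, and put
\[
T=\ln(1+n\|\bar X-X_0\|^2),\qquad f(x)=x+\dist(x,\mathcal A).
\]
Since $e^y\ge dy-C$, every level satisfies $\frac d2a+e^{T-a}\ge\frac d2(T+|T-a|)-C$. So \eqref{eq:low} gives
\begin{equation}\label{eq:f}
\rho(Q)\ge\tfrac d2f(T)-C .
\end{equation}
The function $f$ is nondecreasing and $2$-Lipschitz. Hence $f(T)\ge f(t)-2(t-T)_+$, and also $f(T)\ge0$.

\emph{Labels not all equal.} Condition on such labels. Write $\bar X-X_0=rY+\zeta$, where $Y=\frac1R\sum_{i\ge1}W_{I_i}-W_{I_0}$ and the sampling noise satisfies $n\E\|\zeta\|^2\le2$. Then
\[
e^t\|Y\|^2\le2e^T(1+n\|\zeta\|^2).
\]
The coefficient of $W_{I_0}$ in~$Y$ has modulus at least $1/R$, so $\Pr(\|Y\|\le x)\le(Rx)^d$. Taking logarithms and expectations yields $\E(t-T)_+\le2\ln R+C$.

\emph{Training files in one cluster.} Condition on labels with $I_1=\dots=I_R\ne I_0$. Given $t$ and the~$W_j$, the common training source $P_1$ is uniform on a ball of radius~$r_0$ that contains $\mathcal K=P_*+\ball(r_0-r_1)$. It lies in~$\mathcal K$ with probability $(1-\frac1{2d})^d\ge\frac12$. Conditionally on this event, $t$ is still uniform and is independent of~$P_1$, hence of~$\mathcal A$. For any fixed set of $k$ points, the distance from $t$ to the set is at most~$x$ with probability at most $2kx/L_1$. Its mean is therefore at least $L_1/(4k)$. Given these labels, it follows that $\E\dist(t,\mathcal A)\ge L_1/(8k)$.

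All labels agree with probability $M^{-R}$, and $I_1=\dots=I_R\ne I_0$ has probability $(M-1)M^{-R}$. Combining the three steps,
\[
\frac2d\,\E[\rho(Q)-B(\mu)]\ge\frac{L_1}{M^R}\Bigl(\frac{M-1}{8k}-\frac12\Bigr)-C_R .
\]
Take $M=8k+1\le9k$, and use $L_1\ge\ln n-C$.
\end{proof}

The experiments of~\cite{Rez} use a stronger benchmark, the best weight for each message in hindsight. Against it, a fixed number of files does not improve the rate $1/k$.

\begin{corollary}[The per-file oracle]\label{cor:oracle}
For every selector of $k$ pooled arms, some population has
\[
\E\Bigl[\rho(Q)-\inf_\xi\rho(Q_\xi)\Bigr]\ge\frac{d\ln n}{2^{R+4}k}-C_R .
\]
\end{corollary}

\begin{proof}
The oracle may use $Q[T,\bar X]$, so its mean regret is at most $\frac d2\E T+C$, by the argument for~\eqref{eq:bank}. By \eqref{eq:f}, the left side is at least $\frac d2\E\dist(T,\mathcal A)-C$. This settles the case $L_1\le0$. Otherwise use the preceding construction with $M=2$. The event $I_1=\dots=I_R\ne I_0$ has probability $2^{-R}$. On it, $\E|T-t|\le C_R$, by the second step and the bound $e^T\le1+8e^t+2n\|\zeta\|^2$. The third step completes the proof.
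\end{proof}

Free arms can be centered on the clusters seen in training, and so escape Theorem~\ref{thm:pool}. They still cannot anticipate the location or the distance of an unseen outlier.

\begin{theorem}[Free arms]\label{thm:free}
For $R\ge1$ and $k\ge2$, with $\gamma=\min\{48(k+1)R,\,(96R)^2\}$,
\[
\Df(n,R,k)\ge\frac d4\cdot\frac{\ln n}{(k+1)\gamma^{k-1}}-C .
\]
\end{theorem}

\begin{proof}
Let $q=1-k/K$ and $b=48R/q$, with $K\in\{k+1,2k\}$ chosen so that $b^{K-2}=\gamma^{k-1}$. In either case $q\ge1/(k+1)$. Put $x=\ln(nr_0^2/R)/(2b^{K-2})$. Since $\gamma^{k-1}\ge R$, it suffices to force an excess of $\frac d2x/(k+1)-C$.

Choose $C_1$, depending only on~$d$, such that $e^z\ge384\,dk^2(k+1)z$ whenever $z\ge C_1k$. If $x<C_1k$, the claim follows from $\Df\ge-C$. Assume $x\ge C_1k$.

The points $x,xb,\dots,xb^{K-2}$ divide $[0,\infty)$ into $K$ intervals, with each dividing point assigned to the interval on its left. At least $K-k$ of them contain no selected level. So, when all training files come from~$P_*$, some fixed interval is empty with probability at least~$q$. If it is $[0,x]$, the population $\delta_{P_*}$ forces an excess of $\frac d2qx-C$, as required.

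Otherwise let $z\ge x$ be its left endpoint, so that it contains $(z,bz]$. Put $r=(Re^{2z}/n)^{1/2}\le r_0$. Draw $P'$ uniformly from $P_*+\ball(r)$ and let $\mu=(1-\varepsilon)\delta_{P_*}+\varepsilon\delta_{P'}$. By Lemma~\ref{lem:bench}, $B(\mu)\le dz+C$. Consider four events, each probability being conditional on the preceding events.
\begin{enumerate}
\item The training sources are $P_*$ and the message source is~$P'$. By \eqref{eq:eps}, this has probability at least $1/(4R)$.
\item No level lies in $(z,bz]$. This has probability at least~$q$.
\item All centers are at distance at least $r/(2k)$ from~$P'$. The bank is independent of~$P'$ here, so the probability is at least $1-k(2k)^{-d}\ge\frac12$.
\item $\|X_0-P'\|\le r/(4k)$. By Markov's inequality, the probability is at least $1-16k^2e^{-2z}\ge\frac12$.
\end{enumerate}
On their intersection, each arm has either $a>bz$ or $ne^{-a}\|c-X_0\|^2\ge Re^z/(16k^2)$. By \eqref{eq:low},
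\[
\E\rho(Q)\ge\frac q{16R}\min\Bigl\{\frac d2bz,\ \frac{Re^z}{16k^2}\Bigr\}-C\ge\frac{3d}2z-C .
\]
The excess is at least $\frac d2z-C\ge\frac d2x-C$.
\end{proof}

\section{Implementations}\label{sec:impl}

This section gives four deterministic selectors. Three match the lower bounds in the ranges of the table. The remaining one, with two arms, is a small change to the offline selector that comes with a guarantee on individual corpora.

\subsection{One Arm: a Capped Weight}

The proof of Theorem~\ref{thm:one} shows that a single arm can afford to count each file as only about $\Lambda$ symbols, even when all files agree. Imposing this cap is optimal.

\begin{theorem}\label{thm:oneup}
Let $n\ge3R$ and $\Lambda=\ln(n/R)$. Then $\Dp(n,R,1)\le\frac d2(\Lambda-\ln\Lambda)+C$.
\end{theorem}

\begin{proof}
Let $\hat v$ be the average of $\frac12\|X_{2i-1}-X_{2i}\|^2$ over $1\le i\le\lfloor R/2\rfloor$, with $\hat v=0$ if $R=1$. Put $\eta=\tau/80$ and $b=\eta R\Lambda$. Use $Q[a,\bar X]$ with $a=\ln(1+n\hat v+n/b)$. Its strength satisfies $\beta\le\min\{b,1/\hat v\}$, and $\E a\le\ln(1+nv+n/b)$.

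If $bv\le1$, the mean mismatch term is at most $2bv\le2$. Also $\E a-s\le\ln(1+n/b)\le\Lambda-\ln\Lambda+C$. The claim follows from \eqref{eq:bank} and Lemma~\ref{lem:bench}.

If $bv>1$, then $\E a\le s+\ln2$. The mean mismatch term is
\[
v\,\E\beta+\E\bigl[\beta\|\bar X-\E X_0\|^2\bigr]\le2+bv\Pr(\hat v<v/2)+bv/R .
\]
For $R\ge2$, $\hat v$ averages at least $R/3$ independent variables in $[0,1]$ with mean~$v$, so $\Pr(\hat v<v/2)\le e^{-Rv/24}$. Hence $Rv\Pr(\hat v<v/2)\le9$, which also holds for $R=1$. The display is at most $2+10\eta\Lambda$. The excess is then at most $\Lambda/4+C\le\frac d2(\Lambda-\ln\Lambda)+C$.
\end{proof}

\subsection{Two Arms: a Cold Start in Reserve}

A second arm makes the cap unnecessary. As in the robust priors of~\cite{Schmidli}, reserve a small prior probability for the untrained code:
\begin{equation}\label{eq:two}
Q=\frac{R}{R+1}Q_\xi+\frac1{R+1}Q_0,\qquad
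\xi=\frac d{2\ell\hat D+d},\qquad
\hat D=\frac1R\sum_{j=1}^RD(\bar X\|X_j).
\end{equation}
Consider the leave-one-out protocol on a corpus $u_0,\dots,u_R$. In \emph{fold}~$i$, the message is~$u_i$ and the other files are the training data.

\begin{theorem}\label{thm:two}
Let $R\ge2$, and let $u_0,\dots,u_R$ be any sequences of length~$n$ with types in~$\mathcal P$. Let $c_i$ be the mean training type in fold~$i$, and let $\bar D$ be the average of $D_i=D(c_i\|X_i)$. The regret of~\eqref{eq:two}, averaged over the folds, is at most
\[
\frac d2\ln\Bigl(1+\frac{2n\bar D}d\Bigr)+\frac d2+C\,\frac{\ln(nR)}R .
\]
\end{theorem}

\begin{proof}
Let $c$ be the mean of all types, so that $c_i-c=(c-X_i)/R$. Put
\[
V=\sum_j\|X_j-c\|^2,\quad A=\sum_jD(c\|X_j),\quad A_i=\sum_{j\ne i}D(c_i\|X_j),\quad D_\Sigma=\sum_iD_i .
\]
By \eqref{eq:quad}, $V\le D_\Sigma$. With logarithms of vectors taken coordinatewise,
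\[
D(c_i\|X_j)-D(c\|X_j)=D(c_i\|c)+\langle c_i-c,\ \ln(c/X_j)\rangle .
\]
For $j=i$ the right side is $O(\|X_i-c\|^2/R)$, so $D_\Sigma=A+O(V/R)$. Next, $\|\sum_j\ln(c/X_j)\|\le CV$, because the linear Taylor terms sum to zero. Summing the identity over~$j$ therefore gives $A_i+D_i=A+O(V/R)$. Consequently
\begin{equation}\label{eq:stable}
|A_i+D_i-D_\Sigma|\le CD_\Sigma/R .
\end{equation}

In fold~$i$, the trained arm has strength $\beta_i$ with $n/\beta_i=1/R+2nA_i/(dR)$. By \eqref{eq:stable}, $A_i/R\le(1+C/R)\bar D$. The cold start, including its prior cost, has regret at most $\kappa=C\ln(nR)$. By \eqref{eq:up}, the regret in this fold is at most
\[
\frac d2\ln\Bigl(1+\frac{2n\bar D}d\Bigr)+\frac CR+z_i,\qquad z_i=\min\{\beta_iD_i,\kappa\}.
\]
If $D_\Sigma=0$, all $z_i$ vanish. Otherwise, \eqref{eq:stable} and $\beta_iA_i\le dR/2$ give
\[
z_iD_\Sigma\le z_i(A_i+D_i)+C\kappa D_\Sigma/R\le(dR/2+\kappa)D_i+C\kappa D_\Sigma/R .
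\]
Sum over~$i$ and divide by $(R+1)D_\Sigma$.
\end{proof}

The first two terms of the bound are what \eqref{eq:up} guarantees at the strength $d/(2\bar D)$, the cap of the harmonic law. The selector attains them up to $o(1)$ once $R/\ln n\to\infty$, without knowing~$\bar D$ and without a probabilistic model for the files.

\subsection{Pooled Arms: a Polynomial Grid}

With few files, the observed spread can be far below the spread of the population. This happens only when the population has tight clusters. But then the message sometimes falls in the training cluster too, and a strong arm beats the benchmark. These gains pay for a grid whose steps grow with the distance from the observed spread.

\begin{theorem}\label{thm:poolup}
For $R\ge2$ and all $n,k\ge1$, $\ \Dp(n,R,k)\le C_R(1+k^{-R}\ln n)$.
\end{theorem}

\begin{proof}
For $k=1$ use the cold start. For $k\ge2$ put
\[
\delta=\max_{1\le i\le R}\|X_i-X_1\|,\quad \hat s=\ln(1+n\delta^2),\quad
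\alpha=\frac L{(k-1)^{R+1}},\quad h_j=j+\alpha j^{R+1}.
\]
Use the arms $Q[\hat s+h_j,\bar X]$, $0\le j<k$, with $w_j$ proportional to $(j+1)^{-2}$. Then $1/w_j\le2(j+1)^2$.

\emph{Losses imply gains.} Let $\delta'=\max\{\delta,\|X_0-X_1\|\}$ and $s'=\ln(1+n\delta'^2)$. Put $U=(s-\hat s)_+$ and $U'=(s-s')_+$, so that $0\le U'\le U\le L$. For $x>0$ let $p(z)=\Pr(\|X_0-z\|<x)$. Then $\Pr(\delta<x)=\E\,p(X_1)^{R-1}$ and $\Pr(\delta'<x)=\E\,p(X_1)^R$. With $F(h)=\Pr(U>h)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Pr(U'>h)\ge F(h)^{R/(R-1)}\qquad(h\ge0).
\end{equation}

\emph{Choice of arm.} In \eqref{eq:bank} take the least $j$ with $h_j\ge U-U'$. It exists because $h_{k-1}\ge L$. Put $a=\hat s+h_j$. Since $\hat s+U=\max\{s,\hat s\}$,
\begin{equation}\label{eq:split}
a-s=(\hat s-s)_+-U'+\bigl[h_j-(U-U')\bigr].
\end{equation}
In particular $a\ge s-U'=\min\{s,s'\}$. As $\|\bar X-X_0\|\le2\delta'$, the mismatch term is at most $4+ne^{-s}\|\bar X-X_0\|^2$, whose mean is at most~$6$. Also $\E\delta^2\le2Rv$, so $\E(\hat s-s)_+\le\E e^{\hat s-s}\le2R$.

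If $j=0$, the bracket in \eqref{eq:split} vanishes. If $j\ge1$, then $h_{j-1}<U$, which gives both $j\le1+U$ and $j\le1+(U/\alpha)^{1/(R+1)}$. The bracket is then at most $h_j-h_{j-1}\le1+(R+1)\alpha j^R$. In either case the bracket plus $\frac2d\ln(1/w_j)$ is at most $\varphi(U)$, where
\[
\varphi(h)=C_R\bigl(1+\alpha+\alpha^{1/(R+1)}h^{R/(R+1)}\bigr)+4\ln(h+2).
\]
Thus the excess is at most $\frac d2\E[\varphi(U)-U']+C_R$.

\emph{The balance.} For $y,F\ge0$ one has $yF-F^{R/(R-1)}\le y^R$: the left side is negative if $F>y^{R-1}$, and $yF\le y^R$ otherwise. By \eqref{eq:jensen},
\begin{align*}
\E[\varphi(U)-U']&\le\varphi(0)+\int_0^L\bigl[\varphi'(h)F(h)-F(h)^{R/(R-1)}\bigr]\,dh\\
&\le\varphi(0)+C_R\int_0^L\Bigl[(\alpha/h)^{R/(R+1)}+(h+2)^{-R}\Bigr]\,dh .
\end{align*}
The first term of the last integrand integrates to $(R+1)L/(k-1)^R$. The second has a bounded integral because $R\ge2$. Finally, $\alpha\le L/(k-1)^R$.
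\end{proof}

\subsection{Free Arms: One File Left Out}

An outlier in the training set displaces the center of every pooled arm. An arm that discards it beats the benchmark, and a lone outlier is $R$ times as likely to be a training file as to be the message. This pays for a geometric grid with ratio of order~$R$.

\begin{theorem}\label{thm:freeup}
For $R\ge4$ and $k\ge2$, $\ \Df(n,R,k)\le\frac d2(2/R)^{k-1}L+C$. The bound is achieved by $k-1$ pooled arms and one weighted KT code trained on all files but one.
\end{theorem}

\begin{proof}
For a set $S$ of files, let $c_S$ be its mean type and put
\[
V(S)=\sum_{i\in S}\|X_i-c_S\|^2,\qquad\lambda(S)=\ln(1+nV(S)/R).
\]
Both are nondecreasing in~$S$, and $ne^{-\lambda(S)}V(S)\le R$. Let $\sigma=R/2$, $h_1=\max\{1,L\sigma^{2-k}\}$, and $h_j=h_1\sigma^{j-1}$, so that $h_{k-1}\ge L$.

Arm~$0$ is $Q[\lambda(S),c_S]$, where $S$ minimizes $V$ among the sets of $R-1$ training files. For $1\le j<k$, arm~$j$ is $Q[\lambda(\{1,\dots,R\})+h_j,\bar X]$. Again $w_j$ is proportional to $(j+1)^{-2}$.

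The files are exchangeable, so the minimum in \eqref{eq:bank} may be averaged over the $R+1$ folds of $\Omega=\{0,\dots,R\}$. Since $V(\Omega)=\frac1{R+1}\sum_{i<j}\|X_i-X_j\|^2$, one has $V(\Omega)\le R$ and $\E V(\Omega)=Rv$. Hence $\lambda(\Omega)\le L$ and $\E\lambda(\Omega)\le s$. Let
\[
g=\lambda(\Omega)-\min_i\lambda(\Omega\setminus\{i\}),
\]
and let $S^*$ minimize $V$ among all subsets of~$\Omega$ of size $R-1$.

\emph{The $R-1$ folds with $i\in S^*$.} Use arm~$0$, and let $S_i$ be the set it selects. Every $R$-element subset of~$\Omega$ contains a candidate for~$S_i$, so $\lambda(S_i)\le\lambda(\Omega)-g$. The sets $S_i$ and $S^*$ share at least $R-3\ge R/4$ files. Apply the triangle inequality along $X_i,c_{S^*},X_j,c_{S_i}$, and average over the shared files~$j$:
\[
\|X_i-c_{S_i}\|^2\le3\|X_i-c_{S^*}\|^2+\frac{12}R\bigl(V(S^*)+V(S_i)\bigr).
\]
Since $\lambda(S_i)\ge\lambda(S^*)$, the mismatch term is at most $3ne^{-\lambda(S^*)}\|X_i-c_{S^*}\|^2+24$. The sum over these folds is at most $27R$.

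\emph{The other two folds.} Put $g_i=\lambda(\Omega)-\lambda(\Omega\setminus\{i\})\le g$, and use the least $j\ge1$ with $h_j\ge g_i$. If $j\ge2$, then $2^{j-2}\le h_{j-1}<g_i$. In all cases,
\[
\lambda(\Omega)\le a_j\le\lambda(\Omega)+h_1+(\sigma-1)g,\qquad j+1\le g+2 .
\]
The distance from $X_i$ to the training mean is $\frac{R+1}R\|X_i-c_\Omega\|$. Its square is at most $2V(\Omega)$, so the mismatch term is at most $2R$.

The sum over all folds is therefore at most
\[
\frac d2\Bigl[(R+1)\lambda(\Omega)-(R-1)g+2h_1+(R-2)g\Bigr]+4\ln(g+2)+CR .
\]
The terms containing $g$ add up to $4\ln(g+2)-\frac d2g\le C$. Divide by $R+1$ and take expectations. By Lemma~\ref{lem:bench}, the excess is at most $\frac d2h_1/\sigma+C$, which proves the claim.
\end{proof}

\subsection{Complexity of the Selectors}

A bank of $k$ arms takes $O(k)$ times the coding work of the KT estimator. The theorems thus translate into the resources needed to follow the harmonic law. Say that bounded excess \emph{takes} a given order of a resource if that order is necessary for $O(1)$ worst-case excess as $n\to\infty$, and some choice of that order is sufficient.

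\begin{corollary}[Files and arms]
Bounded excess takes
\begin{enumerate}
\item $\Theta(n)$ files with one arm;
\item $\Theta((\ln n)^{1/(k-1)})$ files with a fixed number $k\ge2$ of free arms;
\item $\Theta((\ln n)^{1/R})$ pooled arms with a fixed number $R\ge2$ of files;
\item $\Theta(\ln\ln n)$ free arms with a fixed number $R\ge4$ of files.
\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 follows from Theorems \ref{thm:one} and~\ref{thm:oneup}, and item~3 from Theorems \ref{thm:pool} and~\ref{thm:poolup}. Items 2 and~4 follow from Theorems \ref{thm:free} and~\ref{thm:freeup}, using $\gamma\le48(k+1)R$ and $\gamma\le(96R)^2$, respectively.
\end{proof}

\emph{Selection complements weighting.} When the mismatch is known, \cite{Rez} finds weighting preferable to discarding data. When the population is unknown, items 3 and~4 show that discarding one file in one arm achieves something that no choice of pooled weights can.

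\emph{The benchmark matters.} The mixture of~\cite{Rez} competes with the best weight for each message. By Corollary~\ref{cor:oracle}, matching that oracle within $O(\ln\ln n)$ requires $\Omega(\ln n/\ln\ln n)$ pooled arms for any fixed~$R$. For that purpose its grid is close to minimal. The smaller banks above compete with the best weight for the population.

\section{Conclusions}\label{sec:concl}

In the population model studied here, a weight fixed at design time is limited by the number of training files. An outlier can go unseen, and the optimal protection counts each file as only logarithmically many symbols. A second arm reduces the number of files needed for bounded excess from order~$n$ to order~$\ln n$. Beyond that, the excess falls as $k^{-R}$ in the number of pooled arms, and as $R^{-(k-1)}$ in the number of files when the arms are free.

The results have definite limits. They assume equal file lengths and a positive lower bound on symbol probabilities, and their constants depend on that bound and on the alphabet. They therefore make no numerical prediction for the byte-level experiments of~\cite{Rez}. The lower bounds concern banks chosen before coding, and do not cover the plug-in selector, which revises its weight as the message arrives. The exact order of the excess when $R$ and $k$ grow together remains open.

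\end{document}
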